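\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ul}[1]{\underline{#1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Dichotomy for the Worst-Case Key Length\\ Needed to Perfectly Protect Distributed Inferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent sources, each holding its own key, report to a receiver that computes a real function $f$ without error. Distortion based security is perfect if the transmissions do not lower an eavesdropper's mean square error on $f$ at all. It is known that a finite sum of products of single-source functions can be protected one factor at a time. We prove that these are the only functions for which a bounded key always suffices. We allow randomized encoders and take the worst case over source distributions with $m$ atoms. Every other function, with no regularity assumed, needs $\Omega(\log m)$ key bits, the order of a one-time pad. For two sources it needs $\log m+O(1)$ bits in total, and any split between the sources works. For $n$ sources, the vertex cover number of a graph attached to $f$ gives the coefficient of $\log m$ within a factor of four. When this graph has no triangle, we find the whole region of key lengths up to an additive constant depending on $f$.
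\end{abstract}

\section{Introduction}
A controller that gathers readings from several sensors often acts on a single number computed from them, and this is the number an eavesdropper wants. Tsai, Agarwal, Fragouli and Diggavi~\cite{tsai} proposed to protect it by making the eavesdropper's mean square error as large as if she had heard nothing. This can be far cheaper than a one-time pad: for a sum of readings uniform on $\{1,\dots,m\}$, one key bit per sensor is enough. They asked how much key a given function requires. For several sensors their results concern sums of products,
\begin{equation}\label{eq:sop}
f(x_1,\dots,x_n)=\sum_{\ell=1}^{L}\prod_{i=1}^{n}f_i^{(\ell)}(x_i),\qquad L<\infty,
\end{equation}
for which each sensor can protect its own factors.

Many common inferences, such as a maximum, a distance or a threshold test, are not of this form. Consider two sensors, each with $m$ possible positive readings. The function $X_1^2+X_2^2$ can be protected with a constant number of key bits. We will see that its square root needs $\log m-6$ bits, for uniform readings on almost every choice of quantization levels. So nothing much better exists than to give one of the sensors a full one-time pad.

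In this paper we show that, in the worst case over source distributions, every function of two sources behaves like one of these two. No function has a key length that grows like $\log\log m$, or like $\frac12\log m$. Our converses hold for all encoders, and our schemes use private randomness. We contribute the following.\\
$\bullet$ For any number of sources, a bounded key suffices for all finitely supported distributions if and only if $f$ has the form~\eqref{eq:sop}. Otherwise the worst-case key is of order $\log m$.\\
$\bullet$ We attach a graph to $f$ that tells which sources must carry long keys. If it has no triangle, and in particular for two sources, it gives the worst-case key region up to an additive constant.\\
$\bullet$ For analytic functions of two sources that are not of the form~\eqref{eq:sop}, the worst case is typical: it occurs for uniform sources on almost all alphabets.

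Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:two} and~\ref{sec:many} contain the proofs.

\subsection{Related Work}
Distortion was introduced as an alternative to Shannon's secrecy criterion~\cite{shannon} by Yamamoto~\cite{yamamoto}, and developed for long blocks by Schieler and Cuff~\cite{schieler}. The closest work is~\cite{tsai}, which set up the single-shot distributed problem. It proves that securing all factors in~\eqref{eq:sop} is sufficient, and that this is necessary for sums and nondegenerate products. Agarwal et al.~\cite{agarwal} protect a point-symmetric trajectory with one bit by mirroring it. Tyagi, Narayan and Gupta~\cite{tyagi} study secure function computation under a mutual information criterion. We know of no earlier converse for general functions in the model of~\cite{tsai}.

Our results concern perfect security. Approximate security behaves differently. Li and El Gamal~\cite{li} make the maximal correlation between a uniform message and its ciphertext small with a key whose length does not depend on the alphabet. By tensorization~\cite{witsenhausen}, this approximately protects every function of independent uniform sources.

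We borrow several techniques. Splitting a prior into posteriors that obey linear constraints is standard in perfect privacy~\cite{rassouli}, and we do it by rounding in the manner of Beck and Fiala~\cite{beck}. Lemma~\ref{lem:web} adapts the differentiation argument that bounds the rank of a web~\cite{chern}. Scaling a triangular table towards its diagonal is a degeneration in the sense of Strassen~\cite{strassen}. Differentiating a rank factorization, as in Lemma~\ref{lem:structure}, is an idea of Cohen and Moshkovitz~\cite{cohen}.

\section{Setup}\label{sec:setup}
Fix $n\ge2$, nonempty sets $\X_1,\dots,\X_n$, and any function $f:\X_1\times\dots\times\X_n\to\R$. Source $S_i$ observes $X_i\sim P_i$, where $P_i$ has at most $m$ atoms in $\X_i$. The atoms form the \emph{alphabet} of the source; one may think of $\X_i=\R$ and of $m$ quantization levels. The source shares with the receiver a key $K_i$ that is uniform on $2^{k_i}$ values. It sends a symbol $\tau_i$ from a finite set, computed from $X_i$, $K_i$ and private randomness.\footnote{The encoders in~\cite{tsai} are deterministic. For them the worst case is degenerate, already with one source. Let $f$ take $m$ distinct values, with probabilities proportional to numbers $\pi_x$ that are algebraically independent over the field generated by these values. If $x$ yields a given ciphertext under $n_x$ keys, perfect security says $\sum_{x<x'}\pi_x\pi_{x'}(n_x-n_{x'})(f(x)-f(x'))=0$. So all $n_x$ are equal, and decoding requires $2^k\ge m$.} All readings, keys and private random variables are mutually independent. The encoders may depend on $f$ and on $P_1,\dots,P_n$.

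The receiver must recover $f(\ul X)$ from $\ul\tau$ and the keys with probability one. The eavesdropper, Eve, sees $\ul\tau$. Her least mean square error is $D_{ach}=\E[\mathrm{var}(f(\ul X)\mid\ul\tau)]$, compared with $D_{max}=\mathrm{var}(f(\ul X))$ without observations. A scheme is \emph{perfect} if the receiver is always correct and $D_{ach}=D_{max}$. The last condition means
\begin{equation}\label{eq:perfect}
\E[f(\ul X)\mid\ul\tau]=\E[f(\ul X)].
\end{equation}
We call $\ul k=(k_1,\dots,k_n)$ \emph{$m$-sufficient} if a perfect scheme with these key lengths exists for all $P_1,\dots,P_n$ with at most $m$ atoms each. Let $k^*(m)$ be the least value of $\sum_ik_i$ over $m$-sufficient $\ul k$. We ask two questions.\\
$\bullet$ For which functions is $k^*(m)$ bounded?\\
$\bullet$ For the other functions, which $\ul k$ are $m$-sufficient?

Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $a^+=\max(a,0)$. We write
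\[
\delta_i=(\log m-k_i)^+,\qquad N_i=\min(2^{k_i},m)=m2^{-\delta_i}.
\]
Thus $\delta_i$ is the number of bits that $S_i$ saves over a one-time pad. The \emph{rank} of a function of two variables is the dimension of the span of its columns $f(\cdot,y)$. It is finite exactly when the function has the form~\eqref{eq:sop}.

\section{Main Results}\label{sec:main}
The first theorem answers both questions for two sources.

\begin{thm}\label{thm:two}
Let $n=2$ and let $f$ be arbitrary.
\begin{enumerate}
\item If $f$ has the form~\eqref{eq:sop}, then any $k_1,k_2\ge\log(L+1)+2$ are $m$-sufficient for all $m$.
\item Otherwise there is a constant $c=c(f)$ with the following property. For every $m$ there are $P_1,P_2$ with $m$ atoms each under which every perfect scheme has
\[
k_1+k_2\ge\log m-c.
\]
\item For every $f$, any $k_1,k_2\ge4$ with $k_1+k_2\ge\log m+4$ are $m$-sufficient.
\end{enumerate}
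\end{thm}

Part 2 cannot hold for all distributions. For example, $\mathrm{sign}(X_1-X_2)$ with both sources uniform on $[m]$ is protected by mirroring, at one bit per source.

For more sources, say that $f$ \emph{separates} $i$ from $j$ if it is a finite sum of terms $g(x_T)h(x_{[n]\setminus T})$ with $i\in T$ and $j\notin T$. The set $T$ may vary from term to term. Let $G_f$ be the graph on $[n]$ whose edges are the pairs that $f$ does not separate. Single vertices count as cliques. A \emph{slice} of $f$ is a function obtained by fixing some, possibly none, of its variables.

\begin{thm}\label{thm:many}
For every $f$ there is a constant $c=c(f)$ such that the following hold for all $m$.
\begin{enumerate}
\item $G_f$ has no edges if and only if $f$ has the form~\eqref{eq:sop}.
\item $\ul k$ is $m$-sufficient if every clique $Q$ of $G_f$ satisfies
\begin{equation}\label{eq:clique}
\sum_{i\in Q}\delta_i\le(\log m-c)^+.
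\end{equation}
\item If $\ul k$ is $m$-sufficient, then $k_i+k_j\ge\frac12\log m-c$ for every edge $ij$. The stronger bound
\begin{equation}\label{eq:edge}
k_i+k_j\ge\log m-c
\end{equation}
holds if the edge lies in no triangle, and more generally if some slice in the two variables $x_i,x_j$ has infinite rank.
\end{enumerate}
\end{thm}

Let $\beta$ be the least size of a vertex cover of $G_f$. Let $\beta^*$ be its fractional version: the least $\sum_iu_i$ with $u_i\ge0$ and $u_i+u_j\ge1$ on all edges.

\begin{cor}\label{cor:total}
For every $f$, with constants depending on $f$,
\[
\tfrac14\beta\log m-O(1)\le k^*(m)\le\beta\log m+O(1).
\]
In particular, $k^*(m)$ is bounded if and only if $f$ has the form~\eqref{eq:sop}. If $G_f$ has no triangle, then $k^*(m)=\beta^*\log m+O(1)$.
\end{cor}

The last theorem shows that hard distributions need not be unusual, and that the clique condition can be necessary.

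\begin{thm}\label{thm:examples}
\leavevmode
\begin{enumerate}
\item Let $f$ be real analytic on a product of connected open subsets of Euclidean spaces. Suppose that for some $m$-element sets $B_j\subseteq\X_j$, $2\le j\le n$, the functions $f(\cdot,b)$, $b\in B_2\times\dots\times B_n$, are linearly independent. Then for Lebesgue almost every choice of $n$ alphabets of size $m$, every perfect scheme for the uniform distributions on them has
\begin{equation}\label{eq:generic}
\sum_{i=1}^n\delta_i\le\log m+n\log(4n).
\end{equation}
\item For $f=\min_ix_i$ on $[0,1]^n$, every $m$-sufficient $\ul k$ has $\sum_i\delta_i\le\log m$.
\end{enumerate}
\end{thm}

For $n=2$, the independence hypothesis holds for all $m$ whenever $f$ is not of the form~\eqref{eq:sop}. It also holds for $\sqrt{x_1^2+\dots+x_n^2}$ on $(0,\infty)^n$. Indeed, the functions $\sqrt{x^2+a}$ with distinct $a>0$ are independent, since their expansions at infinity give a Vandermonde matrix.

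The Euclidean norm and the minimum therefore both have $k^*(m)=(n-1)\log m+O(1)$. In contrast, $\sum_{i<j}\min(x_i,x_j)$ has $k^*(m)=\frac n2\log m+O(1)$, by~\eqref{eq:edge} and Lemma~\ref{lem:scheme} below. All three functions have the complete graph. So once there are triangles, $G_f$ alone does not determine the coefficient of $\log m$.

\begin{algorithm}
\caption{}\label{alg:split}
\begin{algorithmic}[1]
\Statex The input is a distribution $P$, functions $h_1,\dots,h_d$ of mean zero, and a number $N\ge4(d+1)$ of key values.
\Statex \textbf{Form the bins:}
\State $\sigma\gets P$
\While{$\sigma$ has more than $N$ atoms}
\State Take a vertex $u$ of the polytope of maps $u:\mathrm{supp}\,\sigma\to[0,1]$ with $\sum_xu(x)=N-d-1$ and $\sum_xu(x)\sigma(x)h_l(x)=0$ for all $l\in[d]$.
\State Output the bin $u\sigma$, and set $\sigma\gets(1-u)\sigma$.
\EndWhile
\State Output the bin $\sigma$. Call the bins $\sigma_1,\sigma_2,\dots$
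\Statex \textbf{Encode $x$:}
\State Draw $a$ with probability $\sigma_a(x)/P(x)$. Send $a$, and the position of $x$ in $\mathrm{supp}\,\sigma_a$ plus the key, modulo $N$.
\end{algorithmic}
\end{algorithm}

\section{Proofs for Two Sources}\label{sec:two}
Some lemmas of this section are stated for $n$ sources, because Section~\ref{sec:many} uses them again. We begin with the scheme.

\begin{lem}\label{lem:split}
With Algorithm~\ref{alg:split}, the receiver recovers $X$, Eve's posterior depends only on the bin index $a$, and $\E[h_l(X)\mid a]=0$ for all $l$. If $P$ has at most $m$ atoms and $N\le m$, there are at most $2m/N$ bins.
\end{lem}

\begin{proof}
The equalities $\sum_x\sigma(x)h_l(x)=0$ hold at the start and are preserved. So the polytope contains a constant map and is not empty. It has $d+1$ equality constraints, so a vertex has at most $d+1$ coordinates strictly between $0$ and $1$. Hence $u$ has at most $N$ nonzero coordinates, and at least $N-2(d+1)\ge N/2$ of them equal $1$. Each round thus removes at least $N/2$ atoms. If there are $j\ge1$ rounds, then $m-(j-1)N/2>N$, so $j+1<2m/N$.

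The bins add up to $P$, and the position inside a bin is sent under a one-time pad. So Eve's posterior is proportional to $\sigma_a$, under which each $h_l$ has mean zero.
\end{proof}

The bound on the number of bins lets the sources choose their encoders in turn. Each one has to cope with only a few posteriors of its predecessors.

\begin{lem}\label{lem:scheme}
Let $f$ be a sum of $L$ terms $\prod_{Q\in\mathcal P}g_Q(x_Q)$, where each term has its own partition $\mathcal P$ of $[n]$. If every set $Q$ that occurs satisfies~\eqref{eq:clique} with $c=\log L+n+2$, then $\ul k$ is $m$-sufficient.
\end{lem}

\begin{proof}
We treat $i=1,\dots,n$ in order, and ensure that the bin index $a_i$ of $S_i$ takes at most $2^{1+\delta_i}$ values. If $\delta_i=0$, use a one-time pad, which has a single bin.

Otherwise $N_i=2^{k_i}$. Consider all functions
\[
x\mapsto\E\big[g_Q\mid X_i=x,\ (a_j)_{j\in Q,\,j<i}\big],
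\]
where $g_Q$ is a factor with $i\in Q$ and the earlier indices take any possible values. By~\eqref{eq:clique}, their number is
\[
d\le L\,2^{n-1}\,2^{\log m-c-\delta_i}=N_i/8.
\]
Also $\delta_i\le\log m-c$, so $N_i\ge8$. Thus $N_i\ge4(d+1)$, and we run Algorithm~\ref{alg:split} on these functions after centering them. It makes at most $2m/N_i=2^{1+\delta_i}$ bins.

For every factor, $\E[g_Q\mid a_1,\dots,a_i]=\E[g_Q\mid a_1,\dots,a_{i-1}]$. This holds by construction if $i\in Q$ and by independence if not. So $\E[g_Q\mid\ul\tau]=\E[g_Q]$. The sources remain independent given $\ul\tau$, and~\eqref{eq:perfect} follows.
\end{proof}

We turn to the converse. Call two symbols of $S_i$ \emph{equivalent} if replacing one by the other never changes $f$ on the product of the alphabets.

\begin{lem}\label{lem:decode}
In a perfect scheme, $(\tau_i,K_i)$ determines the equivalence class of $X_i$. Hence each of Eve's posteriors for $X_i$ is supported on at most $N_i$ classes.
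\end{lem}

\begin{proof}
Suppose two inequivalent symbols can give the same $\tau_i$ under the same key. Fix symbols of the other sources for which the two values of $f$ differ, together with keys and transmissions of positive probability. The receiver sees the same data in both cases, so it errs in one of them.
\end{proof}

We will find one of two obstructions inside every function of infinite rank. In the first, the rows fill out an algebraic variety. A perfect scheme then forces many short linear relations among generic points of that variety. The next lemma says that points bound by such relations have little freedom to move.

\begin{lem}\label{lem:web}
Let $r>2N$. For $i\in[m]$, let $g_i:\Omega_i\to\C^r$ be holomorphic on a connected open set $\Omega_i\subseteq\C$, with image spanning $\C^r$. Let $M\subseteq\prod_i\Omega_i$ be a complex submanifold, with coordinate functions $t_1,\dots,t_m$. Suppose that $[m]$ is covered by sets $J$ of size at most $N$, for each of which
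\begin{equation}\label{eq:relation}
\sum_{i\in J}w_{J,i}\,g_i(t_i)=0\quad\text{on }M,
\end{equation}
where the $w_{J,i}$ are holomorphic and nowhere zero on $M$. Then $\dim M\le m/2$.
\end{lem}

\begin{proof}
Shrink $M$ so that for each $T\subseteq[m]$ the rank $\rho(T)$ of the differentials $dt_i$, $i\in T$, is constant. Suppose $\rho([m])=\dim M>m/2$. Among the sets minimizing $\rho(T)-|T|/2$, let $T_0$ be maximal under inclusion. Comparison with the empty set shows $T_0\ne[m]$. Replace $M$ by a level set of $(t_i)_{i\in T_0}$. On this submanifold, for every nonempty $T$ disjoint from $T_0$, the $dt_i$ with $i\in T$ have rank
\begin{equation}\label{eq:half}
\rho(T\cup T_0)-\rho(T_0)>|T|/2.
\end{equation}

Take a covering set $J\not\subseteq T_0$. At each point of $M$, let $\Lambda$ be the span of the vectors $g_i(t_i)$ and $g_i'(t_i)$, $i\in J$. Then $\dim\Lambda\le2N<r$. Fix a point and a linear functional $\xi$ that vanishes on $\Lambda$ there. Differentiate~\eqref{eq:relation} twice in local coordinates and apply $\xi$. Only the terms with $g_i''$ survive, and we get
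\[
\sum_{i\in J\setminus T_0}c_i\,dt_i\otimes dt_i=0,\qquad c_i=w_{J,i}\,\xi(g_i''(t_i)).
\]
Suppose $T=\{i\in J\setminus T_0:c_i\ne0\}$ is nonempty. The nondegenerate bilinear form $\sum_{i\in T}c_iv_iv_i'$ then vanishes on the image of the tangent space in $\C^T$. So this image has dimension at most $|T|/2$, against~\eqref{eq:half}. Hence all $c_i$ are zero. As $\xi$ was arbitrary, $g_i''(t_i)\in\Lambda$ for all $i\in J\setminus T_0$.

The remaining $t_i$ are constant, so every derivative of every generator of $\Lambda$ lies in $\Lambda$. Pass to a connected open set on which a fixed subfamily of generators is a basis. The derivatives of its wedge product are multiples of that product, so $\Lambda$ is constant there. For $i\in J\setminus T_0$ we have $dt_i\ne0$ by~\eqref{eq:half}, so $t_i$ ranges over an open set. By the identity theorem, $\Lambda$ contains all of $g_i(\Omega_i)$. This contradicts $\dim\Lambda<r$.
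\end{proof}

\begin{lem}\label{lem:generic}
Let $m\ge2$, fix $m$-element alphabets $B_2,\dots,B_n$, and put $B=B_2\times\dots\times B_n$ and $z(x)=(f(x,b))_{b\in B}$. Let $Z\subseteq\C^B$ be an irreducible algebraic set that spans $\C^B$. There is a proper algebraic subset $Z'\subset Z^m$ with the following property. If $(z(x_1),\dots,z(x_m))\in Z^m\setminus Z'$, then~\eqref{eq:generic} holds for every perfect scheme for sources uniform on $\{x_1,\dots,x_m\},B_2,\dots,B_n$.
\end{lem}

\begin{proof}
Write $z_i=z(x_i)$. First put into $Z'$ all tuples in which two of the $z_i$ coincide or $z_1$ has two equal coordinates. These form a proper algebraic subset, because $Z$ spans $\C^B$ and $Z^m$ is irreducible. For all other tuples no two symbols of a source are equivalent. By Lemma~\ref{lem:decode}, the posteriors for $X_j$ then have at most $N_j$ atoms.

\emph{A scheme gives short relations.} Suppose a perfect scheme violates~\eqref{eq:generic}. The supports of the posteriors for $X_j$ cover $B_j$, so at least $m/N_j$ of these posteriors are linearly independent. For $j\ge2$, choose $r_j=\lfloor m/(2nN_j)\rfloor$ independent ones. If this number is zero, set $r_j=1$ and choose instead the uniform distribution, which is an average of posteriors. In both cases $r_j\ge2^{\delta_j}/(4n)$. The failure of~\eqref{eq:generic} gives $\prod_{j\ge2}r_j>4nN_1$, so
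\[
r:=\prod_{j\ge2}r_j-1>2N_1.
\]

Let $\theta$ list the nonzero entries of the chosen posteriors, leaving out the uniform substitutes. It has at most $(n-1)m/(2n)<m/2$ coordinates. The tensor products of the chosen distributions are independent vectors $q_0,\dots,q_r\in\R^B$. Let $A_\theta$ be the matrix with rows $q_1-q_0,\dots,q_r-q_0$. It has rank $r$, and once the supports are fixed it is a polynomial function of $\theta$.

By~\eqref{eq:perfect}, every posterior $p$ for $X_1$ has $\sum_ip(x_i)\langle z_i,q_l\rangle=\E[f]$ for all $l$. So $[m]$ is covered by sets $J$ of size at most $N_1$ with
\begin{equation}\label{eq:incidence}
\sum_{i\in J}w_{J,i}A_\theta z_i=0,\quad w_{J,i}\ne0,\quad\mathrm{rank}\,A_\theta=r.
\end{equation}
There are finitely many choices of the numbers $N_j$, the supports and the cover. It therefore suffices to fix one choice and prove the following: the tuples in $Z^m$ for which~\eqref{eq:incidence} has a complex solution $(\theta,w)$ are not Zariski dense.

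\emph{Generic tuples have no such relations.} Suppose they are dense. Then some irreducible component of the variety of solutions $(z,\theta,w)$ dominates $Z^m$. A dominant morphism of complex varieties is smooth on a nonempty open subset of its domain~\cite[Lemma III.10.5]{hartshorne}. So we can solve for $(\theta,w)$ holomorphically in $z$ on a product $U_1\times\dots\times U_m$ of coordinate balls in the smooth part of $Z$.

Each $U_i$ is Zariski dense in $Z$, so it contains a basis of $\C^B$. Join these basis vectors by a path in $U_i$, and approximate the path by a polynomial one in the coordinates of the ball. This gives a holomorphic curve $\gamma_i:\Omega_i\to U_i$, on a connected neighborhood of $[0,1]$ in $\C$, whose image spans $\C^B$.

Substitute $z_i=\gamma_i(t_i)$. Now $\theta$ is a holomorphic function of $m$ variables with fewer than $m/2$ components. Near a point where its differential has maximal rank, it is constant on a submanifold $M$ of dimension greater than $m/2$. For that value of $\theta$, each curve $g_i=A_\theta\gamma_i$ spans $\C^r$, and~\eqref{eq:incidence} becomes~\eqref{eq:relation}. This contradicts Lemma~\ref{lem:web}.
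\end{proof}

The second obstruction is a table that is triangular up to low rank. Here the argument rests on the nonnegativity of probabilities.

\begin{lem}\label{lem:triangular}
Let $n=2$. Suppose that $(f(x_t,y_u))_{t,u\in[m]}=H+F_0$, where $F_0$ has rank at most $s$ and $H$ is upper triangular with positive diagonal. Then there are distributions with alphabets $\{x_t\}$ and $\{y_u\}$ under which every perfect scheme has
\[
m\le(2s+3)(s+1)^2N_1N_2.
\]
\end{lem}

\begin{proof}
Take $P_1(x_t)\propto\epsilon^{-t}$ and $P_2(y_u)\propto\epsilon^u/H_{uu}$. Let $D_1,D_2$ be the diagonal matrices of these probabilities. For small $\epsilon>0$, $D_1HD_2$ is a positive multiple of $I+E$, where the operator norm of $E$ is at most $1/m$.

For the transmissions $a,b$ of positive probability, define vectors
\begin{align*}
\phi_a(t)&=\Pr(\tau_1=a\mid X_1=x_t),\\
\psi_b(u)&=\Pr(\tau_2=b\mid X_2=y_u).
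\end{align*}
The table has rank at least $m-s$, so it has at least $m-s$ distinct rows and as many distinct columns. By Lemma~\ref{lem:decode}, $\phi_a$ has at most $N_1+s$ nonzero entries and $\psi_b$ at most $N_2+s$. Condition~\eqref{eq:perfect} reads
\[
\phi_a^{\top}D_1(H+F_0)D_2\psi_b=\E[f]\Pr(\tau_1=a)\Pr(\tau_2=b).
\]
So the matrix $(\phi_a^{\top}(I+E)\psi_b)_{a,b}$ has rank at most $s+1$. Put
\[
C_1=\sum_a\frac{\phi_a\phi_a^{\top}}{\|\phi_a\|_1},\qquad C_2=\sum_b\frac{\psi_b\psi_b^{\top}}{\|\psi_b\|_1}.
\]
These matrices are doubly stochastic, so their norms are at most one. Then $C_1(I+E)C_2$ has rank at most $s+1$ and norm at most $2$, while $|\tr C_1EC_2|\le1$. Since $C_1$ and $C_2$ have nonnegative entries,
\begin{equation}\label{eq:trace}
\sum_tC_1(t,t)C_2(t,t)\le\tr C_1C_2\le2s+3.
\end{equation}

On the other hand, $\sum_a\phi_a(t)=1$, so the Cauchy--Schwarz inequality gives
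\[
\sum_t\frac1{C_1(t,t)}\le\sum_t\ \sum_{a:\phi_a(t)>0}\|\phi_a\|_1\le(N_1+s)m.
\]
The harmonic mean of the diagonal of $C_1$, and hence its geometric mean, is thus at least $1/(N_1+s)$. The same holds for $C_2$ with $N_2$. By the arithmetic--geometric mean inequality, the left side of~\eqref{eq:trace} is at least $m/((N_1+s)(N_2+s))$. Finally, $N_i+s\le(s+1)N_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For part 1, each source runs Algorithm~\ref{alg:split} on its $L$ centered factors with $N=2^{k_i}$. Independence then gives~\eqref{eq:perfect}, as in~\cite{tsai}. Part 3 is Lemma~\ref{lem:scheme} with $L=1$ and $Q=\{1,2\}$.

For part 2, let $f$ have infinite rank; we may assume $m\ge2$. The sets $A\subseteq\X_1$ for which $f$ has finite rank on $A\times\X_2$ are closed under subsets and finite unions, and $\X_1$ is not among them. So some ultrafilter on $\X_1$ contains none of them. Call its members \emph{large}. Let $V$ be the span of the columns $f(\cdot,y)$, and let $V_0\subseteq V$ be the subspace of functions that vanish on a large set.

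\textbf{Case 1: $V/V_0$ has infinite dimension.} Choose $B_2=\{y_1,\dots,y_m\}$ with columns independent modulo $V_0$, and define $z$ as in Lemma~\ref{lem:generic}. Let $Z\subseteq\C^m$ be minimal among the algebraic sets for which $z^{-1}(Z)$ is large. If a union of two sets is large, so is one of them; hence $Z$ is irreducible. It spans $\C^m$, since the real and imaginary parts of a linear equation for $Z$ would be relations among the columns modulo $V_0$.

By minimality, the rows $z(x)$ lying in $Z$ are Zariski dense in $Z$. So their $m$-tuples are dense in $Z^m$, and one of them avoids $Z'$. Lemma~\ref{lem:generic} gives $\delta_1+\delta_2\le\log m+6$, and hence $k_1+k_2\ge\log m-6$.

\textbf{Case 2: $V/V_0$ has finite dimension $s$.} Projecting each column onto $V_0$ along a complement, write $f=H+F_0$. Here $F_0$ has rank at most $s$, and every column of $H$ vanishes on a large set. Suppose $(x_u,y_u)$ has been chosen for all $u<t$. The set of $x$ with $H(x,y_u)=0$ for all $u<t$ is large. So $f$ has infinite rank on it, and we can pick $x_t$ in it and $y_t$ with $H(x_t,y_t)\ne0$.

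This builds an infinite upper triangular table with nonzero diagonal. Pass to a subsequence on which the diagonal has one sign, and replace $f$ by $-f$ if needed. Lemma~\ref{lem:triangular} now applies for every $m$, with the same $s$.
\end{proof}

\section{Proofs for Multiple Sources}\label{sec:many}
For finitely supported signed measures $\lambda=(\lambda_3,\dots,\lambda_n)$ on $\X_3,\dots,\X_n$, put
\[
M_\lambda(x,y)=\sum_{x_3,\dots,x_n}f(x,y,x_3,\dots,x_n)\prod_{l\ge3}\lambda_l(x_l).
\]

\begin{lem}\label{lem:structure}
\leavevmode
\begin{enumerate}
\item $f$ separates $1$ from $2$ if and only if the ranks of the $M_\lambda$ have a finite bound.
\item $f$ is a finite linear combination of products $\prod_{Q\in\mathcal P}g_Q(x_Q)$, where $\mathcal P$ is a partition of $[n]$ into cliques of $G_f$ and each $g_Q$ is a slice of $f$.
\end{enumerate}
\end{lem}

\begin{proof}
1) A term $g(x_T)h(x_{[n]\setminus T})$ with $1\in T$ and $2\notin T$ contributes rank at most one to $M_\lambda$.

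Conversely, let the largest rank be $s$; if $s=0$ then $f=0$. Choose $\lambda^0$ and $s$-element sets $A,B$ with $M_{\lambda^0}(A,B)$ invertible. Given $x_1,\dots,x_n$, set $\lambda_l=\lambda_l^0+\epsilon_l\mathbf 1_{x_l}$, where $\mathbf 1_x$ is the unit mass at $x$. For small $\epsilon$ the block $M_\lambda(A,B)$ is still invertible and the rank is still $s$. Therefore
\[
M_\lambda(x_1,x_2)=M_\lambda(x_1,B)\,M_\lambda(A,B)^{-1}M_\lambda(A,x_2).
\]

Compare the coefficients of $\epsilon_3\cdots\epsilon_n$. On the left we get $f(\ul x)$. On the right, expand the inverse in a geometric series around $M_{\lambda^0}(A,B)$; only finitely many terms contribute. In any entry of $M_\lambda$, the coefficient of $\prod_{l\in T}\epsilon_l$ is a fixed linear combination of slices in which, among $x_3,\dots,x_n$, exactly the variables $x_T$ are free. So $f$ is a finite linear combination of products of slices. In each product every variable is free in exactly one factor, and $x_1,x_2$ are free in different factors. Hence $f$ separates $1$ from $2$.

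2) Use induction on the number of variables. If $G_f$ is complete, take $f$ itself as the only factor. Otherwise apply the expansion above to a separated pair. Each factor has fewer variables than $f$, and it separates every pair of its variables that $f$ separates. So the cliques of its graph are cliques of $G_f$. Its slices are slices of $f$, and the induction hypothesis finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
A function of the form~\eqref{eq:sop} separates every pair. The converse is Lemma~\ref{lem:structure}, because a graph without edges has only one-vertex cliques. This is part 1.

\textbf{Sufficient:} Part 2 follows from Lemmas~\ref{lem:structure} and~\ref{lem:scheme}.

\textbf{Necessary:} Let $12$ be an edge. Given $P_3,\dots,P_n$, put $F(x,y)=\E[f(x,y,X_3,\dots,X_n)]$. The first two encoders of a perfect scheme for $f$ form a perfect scheme for $F$. Indeed, $F(X_1,X_2)$ depends only on the equivalence classes of $X_1$ and $X_2$, which the receiver knows by Lemma~\ref{lem:decode}. Also $\E[F\mid\tau_1,\tau_2]=\E[f\mid\tau_1,\tau_2]$ is constant.

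If some slice in $x_1,x_2$ has infinite rank, take $P_3,\dots,P_n$ to be point masses. Theorem~\ref{thm:two} then gives~\eqref{eq:edge}. Such a slice exists when the edge is in no triangle. In that case $\{1,2\}$ is the only clique containing both vertices. If all factors $g_{\{1,2\}}$ in Lemma~\ref{lem:structure} had finite rank, $f$ would separate $1$ from $2$.

For a general edge, with $n\ge3$, we first construct one average of infinite rank. By Lemma~\ref{lem:structure}, for each $t$ there are $\lambda^t$ and a $t\times t$ minor $d_t(\lambda)$ of $M_\lambda$ with $d_t(\lambda^t)\ne0$. Let $A$ and $B$ be the countable sets of rows and columns that these minors use, and enumerate $A\times B$.

We build tuples of finitely supported measures $0=\sigma^0\le\sigma^1\le\cdots$. On finite sets containing the supports of $\sigma^{t-1}$ and $\lambda^t$, the minor $d_t$ is a nonzero polynomial in the weights. So arbitrarily small positive increments give a $\sigma^t$ with $d_t(\sigma^t)\ne0$. Take the increment so small that:\\
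$\bullet$ each total mass grows by less than $2^{-t}$;\\
$\bullet$ for the first $t$ pairs $(x,y)\in A\times B$, the integral of $|f(x,y,\cdot)|$ grows by less than $2^{-t}$;\\
$\bullet$ $|d_u(\sigma^t)|>|d_u(\sigma^u)|/2$ for all $u<t$.

After normalization, the limits are countably supported distributions $P_3,\dots,P_n$. Under them $F$ is given on $A\times B$ by absolutely convergent sums, and all the chosen minors are nonzero. So $F$ has infinite rank.

For $m\ge2$ put $m'=\lfloor\sqrt{m-1}\rfloor\ge\sqrt m/2$. Theorem~\ref{thm:two} gives $P_1,P_2$ with $m'$ atoms that force $k_1+k_2\ge\log m'-c(F)$. Only $m'^2$ values of $F$ matter here. The mean of an integrable random vector in $\R^{m'^2}$ lies in the convex hull of its values. By Carath\'eodory's theorem, we can therefore replace $P_3,\dots,P_n$, one at a time, by distributions on at most $m'^2+1\le m$ of their atoms without changing those values of $F$. This proves part 3.
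\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
Give $\lceil\log m\rceil$ bits to each source in a minimum vertex cover and $\lceil c\rceil$ bits to the others. A clique has at most one vertex outside the cover, so~\eqref{eq:clique} holds. For the lower bound, add the inequalities of Theorem~\ref{thm:many} over a maximal matching, which has at least $\beta/2$ edges.

Now let $G_f$ have no triangle, and let $m\ge2$. By~\eqref{eq:edge}, the numbers $(k_i+c)/\log m$ form a fractional cover whenever $\ul k$ is $m$-sufficient. Conversely, for a fractional cover $u$, the lengths $k_i=\lceil u_i\log m+c\rceil$ satisfy~\eqref{eq:clique} on all vertices and edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
We may assume $m\ge2$.

1) Independence of the functions $f(\cdot,b)$ is witnessed by a determinant that is analytic in the points of $B_2,\dots,B_n$. So it holds for almost all such alphabets. Fix one such choice, and let $Z$ be the Zariski closure of $z(\X_1)$. It spans $\C^B$. It is irreducible, because analytic functions on a connected open set have no zero divisors.

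Take a polynomial that vanishes on the set $Z'$ of Lemma~\ref{lem:generic} but not on $Z^m$. Its pullback to $\X_1^m$ is a nonzero analytic function, so it is nonzero almost everywhere. The exceptional tables in the proof of that lemma form a constructible set. The corresponding choices of alphabets thus form a Borel set, and Fubini's theorem completes the proof.

2) Let each source take the value $\epsilon^{n(m-t)}$ with probability proportional to $\epsilon^t$, for $t\in[m]$ and $0<\epsilon<1$. No two symbols are equivalent. Take a perfect scheme, and feed its encoders with inputs drawn from the tilted law
\[
\widetilde P(\ul x)=f(\ul x)\prod_iP_i(x_i)\big/\E[f].
\]
By~\eqref{eq:perfect}, the tilt does not change the law of $\ul\tau$. So the $\tau_i$ are independent, both unconditionally and given $\ul X$. Under $\widetilde P$, Lemma~\ref{lem:decode} now gives
\[
H(\ul X)\ge I(\ul X;\ul\tau)=\sum_iI(X_i;\tau_i)\ge\sum_i(H(X_i)-k_i)^+.
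\]
The weight of $(t_1,\dots,t_n)$ under $\widetilde P$ is proportional to $\epsilon^{\sum_it_i-n\min_it_i}$. As $\epsilon\to0$, this law tends to the uniform one on the diagonal. Hence $H(\ul X)$ and every $H(X_i)$ tend to $\log m$.
\end{proof}

\section{Conclusions}
With randomized encoders and worst-case source distributions, perfect distortion based security needs a bounded key for finite sums of products and a key of order $\log m$ for every other function. For two sources, and for triangle-free interaction graphs, we found the key region up to an additive constant.

We have not determined the exact coefficient of $\log m$ for all functions whose graph has triangles. We also do not know whether~\eqref{eq:edge} holds on every edge, or whether the worst-case key for a function of finite rank $L$ must be of order $\log L$.

\end{document}
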